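\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\bin}{Bin}

\title{Regression on Gaussian-Generated Data\\ Is Polynomial in Local Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

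\begin{document}
\maketitle

\begin{abstract}
Regressors that adapt to intrinsic dimension, such as $k$-NN, still need a sample exponential in that dimension.
We show that this second curse disappears when the marginal is known and is a Lipschitz image of a Gaussian.
In any metric space, a Lipschitz target can then be learned to normalized accuracy $\epsilon$ from
$(\kappa/\epsilon)^{O(1/\epsilon^2)}$ labels, whatever the ambient and latent dimensions.
Here $\kappa$ is at most the average local dimension of the data and can be far smaller: it is $O(\ln D)$ for $D$
features under the maximum norm, however dependent they are. The exponent is optimal for large $\kappa$.
The proof rests on a nonlinear form of Sudakov's inequality.

We also show that knowledge of the marginal cannot be dropped. Without it, every regressor needs exponentially many labels.
\end{abstract}

\section{Introduction}
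We ask whether the sample size for nonparametric regression has to be exponential in the \emph{intrinsic} dimension of the data.
Kpotufe \cite{K11} showed that $k$-NN, with $k$ chosen locally, nearly attains the rate $n^{-2/(2+d)}$ for Lipschitz targets,
where $d$ is the exponent governing the masses of small balls around the query. He also proved a matching lower bound for every
metric space carrying a doubling measure with exact exponent $d$. Many rates in metric spaces are stated in these terms
(see e.g.\ \cite{KG13,GPWW26}).

Such results replace the ambient dimension by $d$, but leave $d$ in the exponent. For $d=50$ and a billion labels,
$n^{-2/(2+d)}$ is about $0.45$. The lower bound of \cite{K11} does not decide what is possible at these sample sizes, because its
constant depends on the space and on $d$.

Some assumption is needed to do better. A product of $d$ Cantor sets under the maximum norm has $2^d$ well separated pieces, and a
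Lipschitz function can take unrelated values on them. Our assumption is that the input can be \emph{generated} as $X=\Phi(G)$,
where $G$ is a standard Gaussian vector of any dimension and $\Phi$ is a Lipschitz map into the metric space. This covers Gaussian data with any
covariance, independent features with densities bounded below on intervals, strongly log-concave distributions \cite{C00},
and the output of any Lipschitz generative network.

We make three contributions. The first and main one is that, in every metric space, a regressor that knows the marginal achieves the rate
$$\frac{\ln(\kappa+\ln n)}{\ln n},$$
where $\kappa$ is a notion of dimension bounded by the \emph{average} of the local dimension $d(X)$.
Thus any fixed accuracy is reached with a number of labels polynomial in the intrinsic dimension. When the metric is not Euclidean the gain can be
doubly exponential: for $D$ arbitrarily dependent features under the maximum norm, a power of $\ln D$ labels suffices.
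Second, we show that the rate is minimax over this class of marginals for $\kappa\le n\le e^{\sqrt\kappa}$, and within a factor $\ln\ln n$ of minimax for larger $n$.
Third, we show that no regressor can reach this rate without information about the marginal. On a simple family of $d$-dimensional tori,
every method that sees only the labeled sample, $k$-NN included, has constant risk until $n>2^{d-2}$.

\subsection{Discussion}
The closest earlier result is due to Bizeul and Klartag \cite{BK25}. For targets that are Lipschitz in the \emph{Euclidean} norm of $\real^D$, they obtain
the minimax rate $\ln D/\ln n$ for a wide range of $n$, under the Gaussian and under log-concave marginals with similar polynomial approximation properties.
They fit polynomials of degree $1/\epsilon^2$, at a cost of $D^{1/\epsilon^2}$ labels. In our setting the same method could be run in the latent space,
but its cost would be polynomial in the latent dimension, which is arbitrary. Our rate has the same form as theirs, with a local intrinsic dimension in
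place of $D$ and with no restriction on the metric.

For the maximum metric, Austin \cite{A13} proved that Lipschitz functions of \emph{independent} continuous coordinates are close to functions of a few
coordinates, in analogy with Friedgut's theorem \cite{F98}. This already yields a sample size logarithmic in $D$ at fixed accuracy. Eskenazis and
Ivanisvili \cite{EI22} obtain logarithmic sample sizes for bounded polynomials on the discrete cube. Both works use product structure.
With dependent features their conclusion is false, since $(\ln D)^{\Theta(1/\epsilon^2)}$ labels are then needed (Corollary \ref{cor:features}).

The difficulty in our setting is that low dimension is only a pointwise property. At each latent point $g$, the gradients of all the functions
$f\circ\Phi$ lie in a small set, but this set varies with $g$ with no regularity, and the union of these sets may fill a ball.
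Arguments that cover the whole range of the gradient, as in Eldan's work on Gaussian-width complexity \cite{E18}, therefore do not apply.
Nor can any estimate that is linear in the labels succeed. For $D$ independent Gaussian features, the coordinate functions are orthonormal and
$1$-Lipschitz in the maximum norm. Given the inputs, a linear estimate ranges over an $n$-dimensional space, so its risk on one of them is at least $1-n/D$.

Our approach is to write $G$ as a sum of independent blocks. When all blocks but one are frozen, the target is nearly a polynomial of low degree in the remaining
block, and it is close to a member of a short list. The list depends on the frozen values but not on the target. This lets us reconstruct the target, one block at a time, from
its values on a small random grid. Lowering degrees by splitting into blocks is an idea from Boolean analysis \cite{KKLMS20}.
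Isolating a degree by signed mixtures of noise operators follows Pisier's treatment of $K$-convexity \cite{P89}. A Sudakov-type bound for Gaussian chaos of
order two was given by Talagrand \cite{T92}.

Finally, it is known that unlabeled data do not improve the asymptotic rate on a fixed manifold \cite{BL07,LW07}, and that they can help when the
target is tied to the unknown manifold \cite{N13}. In Theorem \ref{theo:blind} the target is Lipschitz in the ambient Euclidean norm, the asymptotic rate is
unaffected, and the number of labels still drops from exponential to polynomial in $d$.

\section{Setup}
The data are $n$ i.i.d.\ pairs $(X_i,Y_i)$, with $X_i$ in a complete separable metric space $(\X,\rho)$ and $Y_i$ real. The marginal of $X$ is $\mu$.
Throughout, $G$ and $Z$ are independent standard Gaussian vectors, $\abs{\cdot}$ is the Euclidean norm, and $\norm{\cdot}$ is the $L^2$ norm of the
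probability space at hand. The letters $c,C$ denote positive universal constants whose values may change.

\begin{definition}
An {\bf $L$-generator} of $\mu$ is an $L$-Lipschitz map $\Phi:\real^p\to\X$, for some $p\ge1$, such that $\Phi(G)$ has law $\mu$.
\end{definition}

\subsection{Regression function and noise}
We assume $Y=f(X)+\xi$, where $f$ is $\lambda$-Lipschitz and $\E[e^{t\xi}\mid X]\le e^{\sigma^2t^2/2}$ for all $t$.
If $\mu$ has an $L$-generator, then $f(X)-\E f(X)$ is sub-Gaussian with parameter $\lambda L$, by Gaussian concentration. We measure accuracy on this scale.
Accordingly, the effective sample size is
$$\bar n= \frac{n\lambda^2L^2}{\lambda^2L^2+\sigma^2}.$$

\subsection{Regression estimate}
\label{sec:estimate}
Divide $\rho$ by $L$ and $Y$ by $\lambda L$, so that $\lambda=L=1$. Call a set of functions \emph{$\epsilon$-separated} if all its pairwise $L^2$ distances exceed $\epsilon$.
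For an integer $j$, let $\N_j$ be a maximal $j^{-1/2}$-separated subset, in $L^2(\mu)$, of the $1$-Lipschitz functions $\X\to[-\sqrt j,\sqrt j]$.
Put $\N=\N_j$ for the largest $j$ with
$$4\le j\le\ln\bar n\quad\text{and}\quad\ln\abs{\N_j}\le\sqrt{\bar n},$$
and put $\N=\{0\}$ if there is no such $j$. For $\phi\in\N$, estimate $\cov_\mu(f,\phi)$ by
$$\hat c(\phi)=\frac1{2\lfloor n/2\rfloor}\sum_{i\le n/2}(Y_{2i}-Y_{2i-1})\paren{\phi(X_{2i})-\phi(X_{2i-1})}.$$
Let $\hat\phi$ minimize $\var_\mu\phi-2\hat c(\phi)$ over $\N$. The estimate is $f_n=\hat\phi-\int\hat\phi\,d\mu+\frac1n\sum_iY_i$.

The procedure uses the scale parameters $\lambda,L,\sigma$, but neither $\Phi$ nor any dimension. It consults $\mu$ only through integrals of bounded Lipschitz functions,
which is information that unlabeled data provide. We make no claim about its running time.

\subsection{Notion of dimension}
\label{sec:dim}
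Let $\Phi$ be an $L$-generator. By Kirchheim's theorem \cite{Ki94}, for almost every $g$ the limit
$$s_g(z)=\lim_{t\to0}\frac{\rho\paren{\Phi(g+tz),\Phi(g)}}{\abs t}$$
exists for all $z\in\real^p$ and is a seminorm in $z$. Clearly $s_g(z)\le L\abs z$.

\begin{definition}
The {\bf Gaussian dimension} of an $L$-generator $\Phi$ is $\kappa(\Phi)=\E\, s_G(Z)^2/L^2$.
\end{definition}

This quantity measures how far the data move under a small random perturbation of the latent variable.
To compare it with masses of balls, define the local dimension
$$d(x)=\liminf_{r\to0}\frac{\ln\mu(B(x,r))}{\ln r}.$$
If $x$ is in the support of $\mu$, and $\mu$ is $(C,d)$-homogeneous on some ball around $x$ in the sense of \cite{K11}, then $d(x)\le d$.
The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:dim}
Let $\Phi$ be an $L$-generator of $\mu$.
\begin{enumerate}
\item[(a)] In every metric space, $\kappa(\Phi)\le\E\, d(X)$.
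\item[(b)] If $\X=\real^D$ with the maximum norm, then $\kappa(\Phi)\le C\ln 2D$.
\item[(c)] If $\X=\real^D$ with a norm $\norm\cdot_*\le\abs\cdot$, and $\Phi$ is $L$-Lipschitz for the Euclidean norm too, then $\kappa(\Phi)\le\E\norm Z_*^2$, where $Z\in\real^D$.
\end{enumerate}
\end{lemma}

Part (a) allows unions of manifolds of different dimensions. It also covers sparse vectors, for which $\kappa(\Phi)$ is at most the expected number of nonzero coordinates.
In part (b), the only requirement is that each feature separately be an $L$-Lipschitz function of $G$.
In part (c), the bound is the Dvoretzky dimension of the norm when the inequality $\norm\cdot_*\le\abs\cdot$ is tight. For square matrices with $D$ entries under the operator norm it is $O(\sqrt D)$.

\section{Overview of results}

\subsection{Rates for a known marginal}

\begin{theorem}
\label{theo:main}
Let $\kappa\ge2$ and $\bar n\ge3$. Suppose $\mu$ has an $L$-generator of Gaussian dimension at most $\kappa$. Then for every $\lambda$-Lipschitz $f$,
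$$\E\norm{f_n-f}^2\le C\lambda^2L^2\,\frac{\ln(\kappa+\ln\bar n)}{\ln\bar n}.$$
In particular, the bound holds with $\kappa=2+\E\, d(X)$ whenever $\mu$ has an $L$-generator.
\end{theorem}

Equivalently, for $\epsilon\le 1/2$, an effective sample size of $(\kappa/\epsilon)^{C/\epsilon^2}$ gives risk $(\epsilon\lambda L)^2$.

The theorem follows from an entropy bound in Gaussian space. For a class $\F$ of functions, let $\ent(\F,\epsilon)$ be the logarithm of the largest size of an
$\epsilon$-separated subset. For a finite class of Lipschitz functions on $\real^p$, define the \emph{width} $W(\F)$ by
$$W(\F)^2=\E\max_{F\in\F}\ip{\nabla F(G),Z}^2 .$$
For an infinite class, take the supremum over finite subclasses. Note that all the gradients in the maximum are evaluated at the same point $G$.

\begin{theorem}
\label{theo:entropy}
Let $M\ge2$ and $0<\epsilon\le1/2$. Let $\F$ be a class of Lipschitz functions $\real^p\to[-M,M]$ such that $W(\F)\le M$, and $\E\abs{\nabla F(G)}^2\le1$ for all $F\in\F$.
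Then, under the standard Gaussian measure,
$$\ent(\F,\epsilon)\le(M/\epsilon)^{C/\epsilon^2}.$$
\end{theorem}

For a class of linear functions, Sudakov's inequality gives $\ent(\F,\epsilon)\le CW(\F)^2/\epsilon^2$.
Theorem \ref{theo:entropy} shows that the entropy remains polynomial in the width, and free of $p$, for nonlinear classes.

\subsection{Minimax rates for generated data}

\begin{theorem}
\label{theo:minimax}
Let $n\ge\kappa\ge2$ be integers, and let the noise be $\mathcal N(0,1)$. There are a metric space and a marginal $\mu$, with a $1$-generator of Gaussian dimension at most $\kappa$, such that
$$\inf_{\hat f}\ \sup_{f\ 1\text{-Lipschitz}}\E\|\hat f-f\|^2\ge c\,\frac{\ln(2+\kappa/\ln n)}{\ln n}.$$
The infimum is over all regressors, including those that depend on $\mu$.
\end{theorem}

For $\kappa\le n\le e^{\sqrt\kappa}$, the bounds of Theorems \ref{theo:main} and \ref{theo:minimax} are both of order $\ln\kappa/\ln n$.
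For larger $n$ they differ by a factor of at most $C\ln\ln n$, which we have not removed. The case of the maximum norm is as follows.

\begin{corollary}
\label{cor:features}
Let $\X=\real^D$ with the maximum norm, where $D\geq C$. Let $\lambda=1$, let the noise be $\mathcal N(0,1)$, and suppose $\ln D\le n\le e^{\sqrt{\ln D}}$.
Among marginals whose features are $1$-Lipschitz functions of a standard Gaussian vector, the largest minimax risk lies between $c\ln\ln D/\ln n$ and $C\ln\ln D/\ln n$.
\end{corollary}

\subsection{No adaptation to an unknown marginal}
The asymptotic rate $n^{-2/(2+d)}$ requires no knowledge of $\mu$, up to logarithms \cite{K11}. The rate of Theorem \ref{theo:main} does.

\begin{theorem}
\label{theo:blind}
For every $d\ge2$ there is a finite family of marginals on the unit sphere of a Euclidean space, each with a $4$-generator of Gaussian dimension at most $d$, with the following property.
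Let $n\le2^{d-2}$, and let $\hat f$ be any regressor, which may depend on the family but not on the member. Then $\E\|\hat f-f\|^2\ge1/12$ for some member $\mu$ and some $1$-Lipschitz $f$,
even when the labels are noiseless.
\end{theorem}

On the same family, with $\sigma\le 1$, a regressor that knows $\mu$ reaches risk $\epsilon^2$ from $(d/\epsilon)^{C/\epsilon^2}$ labels.

\section{Analysis}
Write $F=\sum_{i\ge0}J_iF$ for the orthogonal decomposition of a function on Gaussian space by Hermite degree. For $\abs\alpha\le1$, let
$T_\alpha F(g)=\E F(\alpha g+\sqrt{1-\alpha^2}\,G)$. We use the standard identities
$$T_\alpha F=\sum_i\alpha^iJ_iF,\qquad \E\abs{\nabla F(G)}^2=\sum_ii\norm{J_iF}^2,\qquad J_1F(g)=\ip{\E\nabla F(G),g}.$$

The \emph{splitting} of $F$ into $B$ blocks is the function $F^{[B]}(g_1,\dots,g_B)=F\big((g_1+\dots+g_B)/\sqrt B\big)$.
The map $F\mapsto F^{[B]}$ is a linear isometry that preserves Hermite degree. For $i_1+\dots+i_B=i$, the component of $(J_iF)^{[B]}$ that has degree $i_b$ in each block $b$ has squared norm
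\begin{equation}
\frac{i!}{i_1!\cdots i_B!}\,B^{-i}\norm{J_iF}^2. \label{eq:multinomial}
\end{equation}
To see this, apply $T_{\alpha_b}$ in each block $b$ and take the inner product with $(J_iF)^{[B]}$. The result is $\big(\frac1B\sum_b\alpha_b\big)^i\norm{J_iF}^2$, and we compare coefficients.

We also use Sudakov's inequality \cite[Section 3.3]{LT91}: if the points of a finite set $\Theta\subset\real^p$ are at mutual distances greater than $\eta$, then
$\ln\abs\Theta\le C\eta^{-2}\paren{\E\max_{\theta\in\Theta}\ip{\theta,Z}}^2$.

\subsection{Rates for a known marginal: entropy and risk}
It suffices to prove Theorem \ref{theo:entropy} for finite classes. All nets below can then be chosen greedily from finite lists, so they depend measurably on any parameters.

The first lemma passes from single blocks to the whole product. It is important that the lists may depend arbitrarily on $z$, and that the errors only add up across blocks.

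\begin{lemma}[Grid]
\label{lem:grid}
Let $M,H\ge1$ and $0<\delta\le1$. Let $\F$ be a finite class of functions from a product probability space $\prod_{b\le B}(\Omega_b,P_b)$ to $[-M,M]$.
Suppose that for each $b$, and each value $z$ of the blocks other than $b$, there is a list $\Cl_b(z)$ of at most $e^H$ functions on $\Omega_b$, measurable in $z$, such that
$$\E_z\dist\paren{F(\cdot,z),\Cl_b(z)}^2\le\delta^2\quad\text{for all }F\in\F,$$
where the distance is in $L^2(P_b)$. Then $\ent(\F,16B\delta)\le(CHM^5/\delta^5)^B$.
\end{lemma}

\begin{proof}
Clip all the listed functions to $[-M,M]$. In each block $b$, draw $N=\lceil CHM^4/\delta^4\rceil$ independent points from $P_b$, and let $\norm\cdot_N$ denote the empirical $L^2$ seminorm on these points.
For fixed $z$, define
$$\Gamma_b(z)=\sup\abs{\norm{\phi-\phi'}^2-\norm{\phi-\phi'}_N^2},$$
where $\phi,\phi'$ range over the convex hull of $\Cl_b(z)$. By bilinearity, $\Gamma_b(z)$ is at most four times the largest deviation between the empirical and true means of a product of two listed functions.
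By Hoeffding's inequality, $\E\Gamma_b(z)\le4M^2\sqrt{2\ln(2e^{2H})/N}\le\delta^2$.

Fix $F\in\F$. For $b=B,\dots,0$ we define a function $\widehat F_b$ whose first $b$ arguments are (indices of) drawn points and whose other arguments are unrestricted.
Let $\widehat F_B$ be the table of the values of $F$ on the grid of drawn points, rounded to the nearest multiple of $\delta$.
Given $\widehat F_b$, let $z$ consist of drawn points in the blocks before $b$ and arbitrary points in the blocks after $b$.
Define $\widehat F_{b-1}(\cdot,z)$ to be a point of the convex hull of $\Cl_b(z)$ that is closest to $\widehat F_b(\cdot,z)$ in $\norm\cdot_N$. Break ties by taking the weight vector of least Euclidean norm.
Given the drawn points, $\widehat F_0$ depends on $F$ only through the table $\widehat F_B$.

Let $\phi$ be a member of $\Cl_b(z)$ closest to $F(\cdot,z)$ in $L^2(P_b)$. Projection onto a convex set does not increase the distance to points of that set. So, suppressing $z$,
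$$\|\widehat F_{b-1}-\phi\|_N\le\|\widehat F_b-\phi\|_N .$$
Consequently
\begin{equation}
\|\widehat F_{b-1}-F\|\le\|\widehat F_b-F\|_N+\norm{F-\phi}_N+\norm{F-\phi}+\sqrt{\Gamma_b(z)}. \label{eq:step}
\end{equation}
Let $e_b^2$ be the mean of $(\widehat F_b-F)^2$ over the draw, over uniformly chosen indices in the first $b$ blocks, and over fresh random points in the other blocks.
When $z$ is random in this way, it has law $\prod_{a\ne b}P_a$ and is independent of the points drawn in block $b$.
Taking root mean squares in (\ref{eq:step}) therefore gives $e_{b-1}\le e_b+3\delta$. Since $e_B\le\delta$, we get $e_0\le4B\delta$, and so $\|\widehat F_0-F\|\le8B\delta$ with probability at least $3/4$.

Now consider a $16B\delta$-separated subset of $\F$. For some draw, at least three quarters of its members satisfy $\|\widehat F_0-F\|\le8B\delta$.
These members have distinct tables, and there are at most $(4M/\delta)^{N^B}$ tables.
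\end{proof}

We would like to apply this lemma to components of a given degree. However, projecting onto a degree preserves neither boundedness nor width, so we use approximate projections.
A \emph{filter of weight $A$} is an operator $Q=\int T_\alpha\,d\nu(\alpha)$, where $\nu$ is a signed measure on $[-1,1]$ of total variation at most $A$.
It multiplies $J_iF$ by $q_i=\int\alpha^i\,d\nu$. We have $\nabla T_\alpha F=\alpha T_\alpha\nabla F$, and $T_\alpha$ preserves the Gaussian measure. Hence, by Jensen's and Minkowski's inequalities,
\begin{equation}
\sup\abs{QF}\le A\sup\abs F,\qquad W(Q\F)\le A\,W(\F). \label{eq:filter}
\end{equation}

\begin{lemma}[Filters]
\label{lem:filters}
\mbox{}
\begin{enumerate}
\item[(a)] For $j\ge1$ and $0<\eta<1$, there is a filter of weight $(2^j/\eta)^C$ with $q_j=1$, and $\abs{q_i}\le\eta$ for all $i\ne j$.
\item[(b)] For every integer $m\ge2$, there is a filter of weight $m^C$ with $0\le q_i\le1$ and $1-q_i\le2i/m$ for all $i$, and with $q_i\le m^{-4}$ for all $i\ge2m$.
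\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R=\lceil6\ln(4^j/\eta)\rceil$. Consider a polynomial of degree at most $R$ that is bounded by $1$ on $[-\frac12,\frac12]$. By Bernstein's bound on ellipses, it is bounded by $e^{R/2}$ on the complex disc of radius $1/4$.
By Cauchy's estimate, its $j$th coefficient is at most $4^je^{R/2}$ in absolute value. The Hahn--Banach and Riesz theorems then give a measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $4^je^{R/2}$,
with $q_j=1$ and $q_i=0$ for all other $i\le R$. For $i>R$ we have $\abs{q_i}\le4^j(\sqrt e/2)^R\le\eta$.

(b) Let $R=32\lceil\ln m\rceil$ and $\Psi(t)=\pr{\bin(R,t)\ge R/2}$. This is a polynomial in $t$, and the absolute values of its coefficients sum to at most $3^R$.
So $Q=\Psi(T_{e^{-1/m}})$ is a filter of weight $3^R\le m^C$, with $q_i=\Psi(e^{-i/m})$.
Markov's inequality gives $1-\Psi(t)\le2(1-t)$. Hoeffding's inequality gives $\Psi(t)\le e^{-R/8}\le m^{-4}$ for $t\le1/4$.
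\end{proof}

The next lemma has the right exponent of $M$, but it loses a factor $2^{Cj^2}$. We will only apply it to degrees that are logarithmic in $1/\epsilon$, where this loss is harmless.

\begin{lemma}[One degree]
\label{lem:degree}
Let $M\ge2$, and let $\F$ be a finite class of Lipschitz functions $\real^p\to[-M,M]$ with $W(\F)\le M$. For all $j\ge1$ and $0<\delta<1$,
$$\ent(J_j\F,\delta)\le(2^jM/\delta)^{Cj}.$$
\end{lemma}

\begin{proof}
Split into $j$ blocks. Let $\E_b$ denote integration over block $b$, and let $\Delta=\prod_{b\le j}(I-\E_b)$, which is an orthogonal projection.
The function $V_F=\Delta(J_jF)^{[j]}$ has total degree $j$ and positive degree in every block, so it is linear in every block. It depends linearly on $F$, and by (\ref{eq:multinomial}),
\begin{equation}
\norm{V_F-V_{F'}}^2=\frac{j!}{j^j}\norm{J_jF-J_jF'}^2\ge e^{-j}\norm{J_jF-J_jF'}^2. \label{eq:multilinear}
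\end{equation}
Put $\eta=\delta e^{-j/2}/(100j)$, and let $Q$ be the filter of Lemma \ref{lem:filters}(a) with tolerance $\eta/M$. Let $A\ge 1$ be its weight, and define $U_F=\Delta(QF)^{[j]}$.
Then $\norm{U_F-V_F}\le\norm{QF-J_jF}\le\eta$. The operator $\Delta$ is a signed sum of $2^j$ conditional expectations. So by (\ref{eq:filter}) and Jensen's inequality, with $M'=2^jAM$,
\begin{equation}
\sup\abs{U_F}\le M',\qquad\E\max_{F}\ip{\nabla_bU_F,Z}^2\le M'^2\quad\text{for every }b, \label{eq:blockwidth}
\end{equation}
where $\nabla_b$ is the gradient in block $b$.

We now build lists for the class $\{U_F\}$. Fix $b$. For a value $z$ of the other blocks, the linear function closest to $U_F(\cdot,z)$ is $\ip{\theta_F(z),\cdot}$, where $\theta_F=\E_b\nabla_bU_F$.
Since $V_F(\cdot,z)$ is linear, the mean over $z$ of the squared error of this approximation is at most $\eta^2$. Let
$$w(z)=\E_Z\max_F\abs{\ip{\theta_F(z),Z}}.$$
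By (\ref{eq:blockwidth}) and Jensen's inequality, $\E_zw(z)^2\le M'^2$.

If $w(z)\le M'^2/\eta$, let $\Cl_b(z)$ consist of the linear functions given by a maximal $\eta$-separated subset of $\{\theta_F(z):F\in\F\}$. By Sudakov's inequality, $\ln\abs{\Cl_b(z)}\le CM'^4/\eta^4$.
Otherwise let $\Cl_b(z)=\{0\}$. The second case has probability at most $\eta^2/M'^2$, so it contributes at most $\eta^2$ to the mean squared distance. Altogether,
$$\E_z\dist\paren{U_F(\cdot,z),\Cl_b(z)}^2\le(2\eta)^2+\eta^2\le(3\eta)^2.$$
Lemma \ref{lem:grid} gives $\ent(\{U_F\},48j\eta)\le(M'/\eta)^{Cj}\le(2^jM/\delta)^{Cj}$.
Finally, if $\norm{J_jF-J_jF'}>\delta$, then (\ref{eq:multilinear}) gives $\norm{U_F-U_{F'}}>100j\eta-2\eta>48j\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:entropy}]
We apply Lemma \ref{lem:grid} a second time, with blocks that each carry a logarithmic share of the degree. Set
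$$m=\lceil32/\epsilon^2\rceil,\qquad\ell=\lceil\ln m\rceil,\qquad B=\lceil m/\ell\rceil,\qquad r=12\ell,\qquad\eta=m^{-4}.$$
Let $Q$ be the filter of Lemma \ref{lem:filters}(b). Since $(1-q_i)^2\le2i/m$, every $F\in\F$ satisfies
\begin{equation}
\norm{F-QF}^2\le\frac2m\sum_ii\norm{J_iF}^2\le\frac2m\le\paren{\frac\epsilon4}^2. \label{eq:lowpass}
\end{equation}
By (\ref{eq:filter}), the functions in $Q\F$ are bounded by $M'=m^CM$, and $W(Q\F)\le M'$. Put $U_F=(QF)^{[B]}$ and fix a block $b$.

First we check that $U_F$ has essentially degree at most $r$ in block $b$. By (\ref{eq:multinomial}), the part of $U_F$ of degree greater than $r$ in that block has squared norm
$$\sum_{i\ge1}q_i^2\norm{J_iF}^2\,\pr{\bin(i,1/B)>r}.$$
For $i\ge2m$ we have $q_i^2\le m^{-8}$. For $i<2m$ the binomial has mean at most $2\ell$, so the probability is at most $(2e\ell/r)^r\le2^{-r}\le m^{-8}$.
As $\sum_{i\ge1}\norm{J_iF}^2\le1$, this squared norm is at most $\eta^2$.

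Next we build the lists. For a value $z$ of the other blocks, let $\F_z=\{U_F(\cdot,z):F\in\F\}$. Then $\E_zW(\F_z)^2=W(Q\F)^2/B\le M'^2$.
Suppose that $W(\F_z)\le M'^2/\eta$. For each $1\le j\le r$, take a maximal $\eta/(r+1)$-separated subset of $J_j\F_z$, and bound its size by Lemma \ref{lem:degree}.
For $j=0$, take a grid of spacing $\eta/(r+1)$ in $[-M',M']$. Let $\Cl_b(z)$ consist of all sums of one element from each of these $r+1$ sets.
This list approximates, to within $\eta$, the part of degree at most $r$ of every member of $\F_z$. Because $2^r\le m^C$,
$$\ln\abs{\Cl_b(z)}\le(Mm)^{Cr}.$$
For the remaining values of $z$, which have probability at most $\eta^2/M'^2$, let $\Cl_b(z)=\{0\}$. As before, $\E_z\dist(U_F(\cdot,z),\Cl_b(z))^2\le(3\eta)^2$.

Since $rB\le24m$, Lemma \ref{lem:grid} gives
$$\ent(Q\F,48B\eta)\le(Mm)^{CrB}\le(M/\epsilon)^{C/\epsilon^2}.$$
By (\ref{eq:lowpass}), $Q$ maps an $\epsilon$-separated subset of $\F$ injectively to an $(\epsilon/2)$-separated set. Since $48B\eta\le48m^{-3}\le\epsilon/2$, the theorem follows.
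\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Normalize so that $\lambda=L=1$ and $\bar n=n/(1+\sigma^2)$. The map $\phi\mapsto\phi\circ\Phi$ is an isometry from $L^2(\mu)$ into Gaussian space.
If $\phi$ is $1$-Lipschitz, then for almost every $g$,
$$\abs{\ip{\nabla(\phi\circ\Phi)(g),z}}\le s_g(z)\le\abs z\quad\text{for all }z.$$
So the class of these compositions has width at most $\sqrt\kappa$, and all its gradients have norm at most $1$.
Apply Theorem \ref{theo:entropy} with $\epsilon=j^{-1/2}$ and $M=\sqrt{\kappa+j}$. For $4\le j\le\ln\bar n$ it gives $\ln\abs{\N_j}\le(\kappa+\ln\bar n)^{Cj}$.
This is at most $\sqrt{\bar n}$ whenever
$$j\le j_0=\left\lfloor\frac{c\ln\bar n}{\ln(\kappa+\ln\bar n)}\right\rfloor .$$

\emph{Bias.} Suppose that $\N=\N_j$, and let $f_0=f-\int f\,d\mu$. Clipping $f_0$ at $\pm\sqrt j$ changes it by at most $\E f_0^4/j\le C/j$ in squared norm.
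The clipped function is within $j^{-1/2}$ of $\N_j$. Hence $\min_{\phi\in\N}\var_\mu(\phi-f)\le C/j$. If $\N=\{0\}$, this minimum is at most $1$.
When $j_0\ge4$ the procedure selects some $j\ge j_0$. So in all cases the minimum is at most $C/(1+j_0)$.

\emph{Variance.} Each $\hat c(\phi)$ is an average of $\lfloor n/2\rfloor$ independent terms with mean $\cov_\mu(f,\phi)$.
The variable $Y-\E Y$ is sub-Gaussian with parameter $\sqrt{1+\sigma^2}$, and $\abs\phi\le\sqrt{\ln\bar n}$. Thus the centered terms are sub-Gaussian with parameter $C\sqrt{(1+\sigma^2)\ln\bar n}$.
As $\ln\abs\N\le\sqrt{\bar n}$, the largest error $\zeta=\max_{\phi\in\N}\abs{\hat c(\phi)-\cov_\mu(f,\phi)}$ satisfies
$$\E\zeta\le C\bar n^{-1/4}\sqrt{\ln\bar n}\le C/\ln\bar n .$$

By the definition of $\hat\phi$, we have $\var_\mu(\hat\phi-f)\le\min_{\phi\in\N}\var_\mu(\phi-f)+4\zeta$. The sample mean of the labels has variance at most $1/\bar n$. Therefore
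$$\E\norm{f_n-f}^2\le\frac C{1+j_0}+\frac C{\ln\bar n}+\frac1{\bar n}\le C\,\frac{\ln(\kappa+\ln\bar n)}{\ln\bar n}.$$
\end{proof}

\subsection{Minimax rates for generated data}
Theorem \ref{theo:minimax} and Corollary \ref{cor:features} are proved in the appendix, using two constructions.
When $\ln n$ is small compared to $\kappa$, we take a $\kappa$-dimensional torus and smooth the sign of a random trigonometric polynomial that has more than $n$ coefficients.
Euclidean lower bounds of this order were first obtained in \cite{BK25}. We give a short direct argument that covers the range we need.
For larger $n$ we use sparse vectors with one nonzero coordinate on average. The target can then choose its sign independently along each of $4n$ coordinate axes.

\subsection{No adaptation to an unknown marginal}

\begin{proof}[Proof of Theorem \ref{theo:blind}]
Define a closed curve $\gamma:\real/6\mathbb Z\to\real^6$ by
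$$\gamma(i+s)=\cos(\pi s/2)\,e_i+\sin(\pi s/2)\,e_{i+1},\qquad i\in\mathbb Z_6,\quad0\le s\le1.$$
For $u$ in the torus $(\real/6\mathbb Z)^d$, let $a(u)=\gamma(u_1)\otimes\dots\otimes\gamma(u_d)$. This is a unit vector with coordinates indexed by $\mathbb Z_6^d$.
It is supported on the set $S(u)$ of the $2^d$ corners of the lattice cell containing $u$. Almost everywhere, its partial derivatives are orthogonal and have length $\pi/2$. So $a$ is $(\pi/2)$-Lipschitz.

For a permutation $\tau$ of $\mathbb Z_6^d$, let $\mu_\tau$ be the law of $\sum_va_v(U)\,e_{\tau(v)}$, where $U$ is uniform on the torus.
We can generate each coordinate of $U$ as six times the Gaussian distribution function evaluated at the corresponding coordinate of $G$. This gives a generator with $p=d$ and Lipschitz constant at most $3\pi/\sqrt{2\pi}<4$.

Let $\varsigma$ equal $1$ on $\{0,1,2\}$ and $-1$ on $\{3,4,5\}$, and put $f_\tau(x)=\frac12\sum_v\varsigma(v_1)\,x_{\tau(v)}^2$. This function is $1$-Lipschitz on the unit ball.
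Under $\mu_\tau$ we have $f_\tau(X)=h(U)$, for a function $h$ that does not depend on $\tau$. With $t=(3,0,\dots,0)$ we have $h(u+t)=-h(u)$. Moreover $\abs{h}=1/2$ on two thirds of the torus, so $\E h(U)^2\ge1/6$.

Draw $\tau$ uniformly at random. Let $U^1,\dots,U^n$ be the torus points behind the sample, and $U$ the one behind the query $X$. Let $\mathcal E$ be the event that $S(U)\cup S(U+t)$ is disjoint from every $S(U^i)$.
A random cell shares a corner with a given cell with probability $2^{-d}$. So $\pr{\mathcal E\mid U}\ge1-2n2^{-d}\ge1/2$.

Let $\beta_U$ be the permutation that exchanges the disjoint sets $S(U)$ and $S(U+t)$ by translation and fixes everything else.
The involution $(U,\tau)\mapsto(U+t,\tau\circ\beta_U)$ preserves the joint law and the event $\mathcal E$. On $\mathcal E$ it leaves the labeled sample and $X$ unchanged, and it negates $f_\tau(X)$.
Hence $\E[\hat f(X)f_\tau(X)\mathbf 1_{\mathcal E}]=0$ whenever the risk is finite. The risk averaged over $\tau$ is thus at least $\E[h(U)^2\mathbf 1_{\mathcal E}]\ge1/12$.
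\end{proof}

\section{Final remark}
Masses of balls determine the rate of convergence as $n\to\infty$. Our results show that they can greatly overstate the number of labels needed for a fixed accuracy.
Two questions seem most pressing. One is whether a geometric hypothesis on $\mu$, such as a logarithmic Sobolev inequality, can replace the existence of a generator.
The other is how much unlabeled data and computation are needed for structured families of generators, given that Theorem \ref{theo:blind} rules out adaptation to all of them.

\begin{thebibliography}{99}
\bibitem{K11} S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. \emph{NIPS}, 2011. arXiv:1110.4300.
\bibitem{KG13} S. Kpotufe and V. Garg. Adaptivity to local smoothness and dimension in kernel regression. \emph{NIPS}, 2013.
\bibitem{GPWW26} L. Gy\"orfi, V. G. Pestov, H. Walk, and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.
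\bibitem{C00} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem{BK25} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem{A13} T. Austin. On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel J. Math.}, 211, 2016. arXiv:1309.3315.
\bibitem{F98} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18, 1998.
\bibitem{EI22} A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. \emph{STOC}, 2022.
\bibitem{E18} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28, 2018.
\bibitem{KKLMS20} E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra. Towards a proof of the Fourier--entropy conjecture? \emph{FOCS}, 2020. arXiv:1911.10579.
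\bibitem{P89} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{T92} M. Talagrand. Sudakov-type minoration for Gaussian chaos processes. \emph{Israel J. Math.}, 79, 1992.
\bibitem{BL07} P. Bickel and B. Li. Local polynomial regression on unknown manifolds. \emph{IMS Lecture Notes Monogr. Ser.}, 54, 2007.
\bibitem{LW07} J. Lafferty and L. Wasserman. Statistical analysis of semi-supervised regression. \emph{NIPS}, 2007.
\bibitem{N13} P. Niyogi. Manifold regularization and semi-supervised learning: some theoretical analyses. \emph{J. Mach. Learn. Res.}, 14, 2013.
\bibitem{Ki94} B. Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proc. Amer. Math. Soc.}, 121, 1994.
\bibitem{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

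\newpage
\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{lem:dim}}
We use the following consequence of Kirchheim's area formula \cite{Ki94}. If a Lipschitz map from $\real^j$ to a metric space sends a measurable set to a set of zero $j$-dimensional Hausdorff measure,
then at almost every point of that set its seminorm $s_g$ is not a norm.

(a) For an integer $j\ge1$, let $A_j=\{x:d(x)<j\}$. For any $K>0$, each $x\in A_j$ is the center of arbitrarily small balls with $\mu(B(x,r))\ge Kr^j$.
By the $5r$-covering lemma, we can choose disjoint balls of this kind, of radii as small as we like, whose fivefold enlargements cover $A_j$. Their radii satisfy $\sum r^j\le1/K$.
So $A_j$ has zero $j$-dimensional Hausdorff measure.

Apply the fact above on every translate of every $j$-dimensional coordinate subspace of $\real^p$, and use Fubini's theorem. For almost every $g\in\Phi^{-1}(A_j)$, the seminorm $s_g$ is a norm on none of these subspaces.
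Its kernel then has codimension less than $j$, since otherwise some $j$ coordinate vectors would be independent modulo the kernel.
Let $P_g$ be the orthogonal projection onto the orthogonal complement of the kernel. We have shown that $P_g$ has rank at most $d(\Phi(g))$ for almost every $g$.
Since $s_g(z)\le L\abs{P_gz}$, we get $\E_Z\,s_g(Z)^2\le L^2d(\Phi(g))$. Now integrate over $g$.

(b) Here $s_g(Z)=\max_{i\le D}\abs{\ip{\nabla\Phi_i(g),Z}}$ is the largest absolute value of $D$ centered Gaussians with variances at most $L^2$. Its second moment is at most $CL^2\ln2D$.

(c) Here $s_g(Z)=\norm{\Phi'(g)Z}_*$, and $\Phi'(g)Z$ is a centered Gaussian with covariance at most $L^2I$.
Add an independent centered Gaussian to bring the covariance up to $L^2I$. By Jensen's inequality, this can only increase the expected squared norm. \qed

\section{Proof of Theorem \ref{theo:minimax} and Corollary \ref{cor:features}}

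\begin{lemma}
\label{lem:torus}
Let $X$ be uniform on the flat torus $(\real/2\pi\mathbb Z)^\kappa$, and let the noise be $\mathcal N(0,1)$. Suppose that $n\ge\kappa$ and that $\ell=\ln8n$ is at most $\kappa/10$.
For $0<\lambda\le1$, the minimax risk over $\lambda$-Lipschitz targets is at least $\lambda^2\ln(\kappa/\ell)/(60\ell)$.
\end{lemma}

\begin{proof}
Let $m=\lceil2\ell/\ln(\kappa/\ell)\rceil$. Then $m\le2\ell$, so $\kappa/m\ge\sqrt{\kappa/\ell}$, and $N=\binom\kappa m\ge(\kappa/m)^m\ge8n$.
Also $m\le3\ell/\ln(\kappa/\ell)$, because $\ell\ge\ln\kappa$. With independent standard Gaussian coefficients $a_S,b_S$, define
$$P(u)=\frac1{\sqrt N}\sum_{\abs S=m}\Big(a_S\cos\sum_{i\in S}u_i+b_S\sin\sum_{i\in S}u_i\Big).$$
For each $u$, $P(u)$ is a standard Gaussian. Let $K$ denote convolution with $\mathcal N(0,I/m)$. It is self-adjoint, it satisfies $KP=e^{-1/2}P$, and it maps functions bounded by $1$ to $\sqrt m$-Lipschitz functions.
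Put $A=\lambda/\sqrt m$ and $f=A\,K(\operatorname{sign}P)$. Then $f$ is $\lambda$-Lipschitz, $\abs f\le A\le1$, and
$$\E\ip{f,P}=Ae^{-1/2}\sqrt{2/\pi}\ge0.48A.$$

Since $\abs f\le1$, the mutual information between the coefficients and the sample is at most $n/2$.
A distribution with mean $v$ has relative entropy at least $\abs v^2/2$ with respect to the standard Gaussian. So the posterior mean of the coefficient vector has expected squared length at most $n$.
It follows that the posterior mean $\bar P$ of $P$ satisfies $\E\|\bar P\|^2\le n/(2N)\le1/16$.

We may clip any regressor to $[-A,A]$. Then $\E\langle\hat f,P\rangle=\E\langle\hat f,\bar P\rangle\le A/4$. Since $\E\norm P^2=1$, the Cauchy--Schwarz inequality gives
$$\E\|\hat f-f\|^2\ge\big(\E\langle f-\hat f,P\rangle\big)^2\ge(0.23A)^2\ge\frac{\lambda^2}{20m}.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:minimax}]
Suppose first that $\ln8n\le\kappa/10$. Applying $2\pi$ times the Gaussian distribution function to each coordinate gives a $\sqrt{2\pi}$-generator of the uniform measure on the torus, with $p=\kappa$.
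Divide the metric by $\sqrt{2\pi}$, and apply Lemma \ref{lem:torus} with $\lambda=1/\sqrt{2\pi}$.

If $\ln8n>\kappa/10$, it is enough to prove the bound $c/\ln n$. Let $N=4n$, and define $t$ by $\pr{G_1>t}=1/N$. Then $1\le t\le\sqrt{2\ln N}$.
The map $\Phi(g)=((g_i-t)_+)_{i\le N}$ is $1$-Lipschitz into the Euclidean orthant $[0,\infty)^N$, and $\kappa(\Phi)=\sum_i\pr{G_i>t}=1$. For independent uniform signs $\varsigma_i$, let
$$f(x)=\frac12\sum_i\varsigma_i\Big(x_i-\max_{j\ne i}x_j\Big)_+ .$$
At most one term is nonzero at any point. So $f$ is continuous and piecewise linear, with gradients of norm at most $1$, and it is $1$-Lipschitz.
For each $i$, with probability at least $3/4$ no sample point has a positive $i$th coordinate, and the sample then carries no information about $\varsigma_i$.
Counting only the queries that have exactly one positive coordinate, the Bayes risk is at least
$$\frac34\cdot\frac14\cdot N\Big(1-\frac1N\Big)^{N-1}\E(G_1-t)_+^2\ \ge\ \frac{cN}{t^2}\,\pr{G_1>t+1/t}\ \ge\ \frac c{t^2}\ \ge\ \frac c{\ln n}.$$
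Here we used that $\pr{G_1>t+1/t}\ge c\,\pr{G_1>t}$ for $t\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:features}]
The upper bound follows from Theorem \ref{theo:main} and Lemma \ref{lem:dim}(b).
For the lower bound, let $\kappa=\lfloor\log_{25}D\rfloor$. The unit sphere of $\real^{2\kappa}$ has a $\frac12$-net of size at most $5^{2\kappa}$. List it as $v_1,\dots,v_D$, with repetitions if necessary.
For $u$ in the flat torus of Lemma \ref{lem:torus}, let $\iota(u)=(\cos u_i,\sin u_i)_{i\le\kappa}$, and define the features $x_j(u)=\ip{v_j,\iota(u)}/\sqrt{2\pi}$.
When $u$ is generated as in the previous proof, each feature is a $1$-Lipschitz function of $G$. Moreover
$$\max_j\abs{x_j(u)-x_j(u')}\ge\frac{\abs{\iota(u)-\iota(u')}}{2\sqrt{2\pi}}\ge\frac{\dist(u,u')}{\pi\sqrt{2\pi}}.$$
So every function on the torus with Lipschitz constant $1/(\pi\sqrt{2\pi})$ is a $1$-Lipschitz function of the features in the maximum norm, and it extends to $\real^D$ with the same constant.
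For large $D$ and $n$ in the stated range, Lemma \ref{lem:torus} applies and gives the bound $c\ln\ln D/\ln n$.
\end{proof}

\end{document}
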